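# A Square-Root Law for the Return on LLM-Powered Creatives in Autobidding Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ad platforms can spend Large Language Model (LLM) inference to raise click-through rates, typically by a few percent. We determine exactly how much revenue such a lift can produce once budget-constrained autobidders respond. Suppose that lifts are at most $\rho=1+\varepsilon$, and that without them the market has revenue $R$ and total winning bids $W$. In every auction that ranks by score and charges at most the bid, every investment and every resulting equilibrium yield revenue at most
$$(1+g)R+\rho(W-R),\qquad g=\Big(\sum_{k\ge1}\rho^{-k(k+1)/2}\Big)^{-1}\sim\sqrt{2\varepsilon/\pi}.$$
Both coefficients are optimal. A 2.2% lift can therefore raise first-price revenue by 13.3%, and never by more. The same law governs arbitrary adaptive platforms facing dual-descent bidders, whether or not the bidding converges. Finally, the best polynomial-time approximation ratio for the platform's Stackelberg problem is $1-\Theta(\sqrt\varepsilon)$ on markets with $W=R$, unless P = NP. These include all first-price markets.

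## 1. Introduction

Two kinds of automation now meet in online advertising. Autobidders turn campaign budgets into bids, and LLMs let the platform rewrite an ad for each user at a cost. Wang et al. (2026) join the two in the **Platform-Investment Mechanism (PIM)**. The platform chooses how much to enhance each ad, agents bid on the predicted click-through rates (CTRs), and inference is run only for the winner. Choosing the investment is a Stackelberg problem whose followers play a pacing equilibrium.

The lifts involved are small. The enhancement curve that Wang et al. fit for GPT-4o never raises a CTR by more than 2.2%, yet they report a revenue gain of 2.66%. Their theory concerns stationary points of the platform's objective, and leaves open the two questions on which the case for investing rests. *How much revenue can a small lift produce? How much of it can an algorithm find?*

If bids were fixed, a lift of $1+\varepsilon$ would raise first- or second-price revenue by at most that factor. Budgets change this. A small edge lets one advertiser take a second advertiser's impressions. The second advertiser's budget is freed, so its bid rises, and another small edge lets it displace a third. Price increases compound along the chain. We show that such a chain can keep working for about $1/\sqrt\varepsilon$ steps, and we identify the extremal one. Our main contributions are:

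(1) **The Exact Return on Enhancement:** We bound the revenue of every investment at every equilibrium, for any number of agents and slots (Theorem 3.1). The bound is given by Ramanujan's theta function and is tight for every $\rho$ (Theorem 3.3). For first-price auctions we also find the largest possible loss.

(2) **The Source of the Gain:** If a share $f$ of first-price revenue comes from auctions close enough for the lift to overturn, the relative gain is at most about $\varepsilon+\sqrt{\varepsilon f}$ (Theorem 3.4). Any revenue beyond $\rho W$ comes at the expense of budget-constrained advertisers (Proposition 3.5).

(3) **Learning Agents and Adaptive Platforms:** Against dual-descent bidders, no platform policy exceeds our bound by more than $O(\sqrt T)$ over $T$ rounds, and the bound remains tight (Theorem 5.1).

(4) **The Computational Limit:** Approximating the platform's optimal net revenue within $1-c\sqrt\varepsilon$ is NP-hard, and online policies face the same barrier (Theorem 5.2). When $W=R$, this matches the guarantee of not investing, up to the constant $c$. The optimal *gain* is hard to approximate within a factor $\Omega(\varepsilon^{-1/3})$.

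### 1.1. Related Work

Conitzer et al. (2022a) show that first-price pacing equilibria are unique and dominate all budget-feasible multipliers. Our Lemma 3.2 is a quantitative variant of that fact. They also show that revenue is 1-Lipschitz in the budgets and can fall when a value rises. Afiouni & Kroer (2026a) extend much of the structure to general mechanisms. For second-price auctions, Conitzer et al. (2022b) prove existence, multiplicity and extreme sensitivity to budgets. We reuse their idea of letting a small bidder set a large bidder's price. Xie (2026) bounds the effect of CTR errors on prices at given bids, and Deng et al. (2021) use boosts to improve welfare.

Fisher market prices are continuous in the valuations (Megiddo & Vazirani, 2007). An $O(\sqrt\varepsilon)$ upper bound for first-price equilibria is suggested by the entropic convex program for these markets (Birnbaum et al., 2011), in the spirit of Akerlof & Yellen (1985). To our knowledge, earlier work does not show that revenue attains this order, find the constant, or cover other payment rules and adaptive platforms. Our extremal weights form half of a discrete lognormal law, for which size-biasing acts as rescaling (Arratia et al., 2019).

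Second-price pacing equilibria are PPAD-hard to find (Chen et al., 2024; Liu, 2026). Selecting a good autobidding equilibrium is NP-hard (Conitzer et al., 2022b; Anagnostides et al., 2026), and optimal item pricing under budgets is APX-hard (Caragiannis et al., 2026). Our hardness result holds even when each investment has a unique, efficiently computable equilibrium. Pacing dynamics converge under structural conditions (Balseiro & Gur, 2019; Afiouni & Kroer, 2026b) and have welfare guarantees without convergence (Gaitonde et al., 2023). Fikioris et al. (2026) limit the manipulation of one pacing learner by integrating a multiplier-dependent dual variable. Lemma 4.1 applies that device to each agent.

## 2. Model and Preliminaries

There are $n$ agents and $T$ rounds. Agent $i$ has per-round budget $b_i=B_i/T>0$. Each round brings an impression $\omega$, drawn independently from a fixed distribution. Agent $i$'s baseline value $v_i(\omega)\in[0,\bar v]$ is its CTR times its value per click. Values may be correlated across agents. For the equilibrium results, a fixed list of impressions corresponds to the uniform distribution on that list.

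### 2.1. The Platform-Investment Mechanism

(1) **Investment:** A possibly randomized *investment rule* $C$ assigns to each impression a lift $\ell_i\in[1,\rho]$ for each agent, where $\rho=1+\varepsilon>1$.

(2) **Bidding:** Agent $i$ uses a multiplier $\lambda_i\ge1$ and has score $e_i=\ell_iv_i/\lambda_i$.

(3) **Auction:** Slots of weights $\gamma_1\ge\dots\ge\gamma_n\ge\gamma_{n+1}=0$ are assigned in order of score. The agent in slot $k$ pays between $0$ and $\gamma_ke_i$.

(4) **Execution:** The platform pays a nonnegative inference cost for each displayed ad.

Step (3) includes GSP, VCG and the *first-price* rule, which charges exactly $\gamma_ke_i$. A *single-slot* auction has $\gamma=(1,0,\dots,0)$. Our upper bounds hold for all costs. Our constructions assume only that lift $1$ is free and that lift $\rho$ has a finite cost $\bar c$.

### 2.2. Agent Strategy and Equilibrium

Let $s_i=s_i(C,\lambda)$ be agent $i$'s expected payment per round, and let $\mathrm{Rev}(C,\lambda)=\sum_is_i$. We suppress the tie-breaking rule in this notation.

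**Definition 2.1** (Pacing Equilibrium). A profile $\lambda$, together with a randomized tie-breaking rule, is an *equilibrium* for $C$ if $s_i\le b_i$ for every $i$, with equality whenever $\lambda_i>1$.

Every finite single-slot market has an equilibrium under first price and under second price (Conitzer et al., 2022a;b). The standard restriction $\lambda_i\ge1$ says that no agent bids above its value. Wang et al. allow all $\lambda_i\ge0$. In that variant, an equilibrium with positive multipliers already exhausts every budget, so no investment can add revenue.

### 2.3. The Leader's Optimization Problem

The Stackelberg value $\mathcal J^*$ is the supremum of revenue minus expected inference cost, over all rules $C$ and their equilibria. We compare it with a *baseline*, which is any equilibrium $\lambda^*$ without investment. Write $s_i^*$ for the baseline payments and $e^*_{(k)}$ for the $k$-th highest baseline score, and set
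$$R=\sum_is_i^*,\qquad W=\mathbb E\sum_k\gamma_ke^*_{(k)}.$$
We assume $R>0$. The *bid gap* $W-R\ge0$ is the part of the winning bids that the auction does not collect. It is zero under first price.

## 3. Stackelberg Game Analysis

Let $w_k=\rho^{-k(k+1)/2}$, and let $\psi(q)=\sum_{k\ge0}q^{k(k+1)/2}$ be Ramanujan's theta function. Define
$$g=\frac1{\sum_{k\ge1}w_k}=\frac1{\psi(1/\rho)-1}.$$
Comparison with a Gaussian integral shows that $1/g$ is within $2$ of $\sqrt{\pi/(2\ln\rho)}$. Hence $g=\sqrt{2\varepsilon/\pi}+O(\varepsilon)$ as $\varepsilon\to0$.

**Theorem 3.1** (Return on Enhancement). *Let $\lambda$ be any equilibrium of any investment rule $C$.*

*(a) Under every payment rule, $\mathrm{Rev}(C,\lambda)\le(1+g)R+\rho(W-R)$.*

*(b) Under first price, $\mathrm{Rev}(C,\lambda)\ge\frac{1+g}{1+2g}R$.*

*Sketch.* We weight each budget constraint by a function of how far the agent's bid has moved. This reduces the market to one inequality about a single price ratio $r$. The best weight solves $r\,u(r/\rho)=g+u(r)$, which is the functional equation of a partial theta series (Appendix A.1). □

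To prove tightness at *every* equilibrium, we need one more notion. Call $\lambda^\circ$ *affordable* for $C$ if ties can be broken so that each agent would meet its budget even when paying its own score.

**Lemma 3.2** (Affordable Multipliers). *In a single-slot first- or second-price auction, let $\lambda^\circ$ be affordable for $C$. Every equilibrium $\lambda$ of $C$ satisfies $\lambda\le\lambda^\circ$ and $\mathrm{Rev}(C,\lambda)\ge\mathrm{Rev}(C,\lambda^\circ)$.*

**Theorem 3.3** (Tightness). *Fix $\rho>1$, $\bar c$ and $\delta>0$. Each of the following holds for some finite single-slot market and investment rule, at every equilibrium of that rule.*

*(a) Under first or second price, $W=R$ and net revenue is at least $(1+g-\delta)R$.*

*(b) Under second price, $(W-R)/R$ equals any prescribed $\Delta>0$, and net revenue is at least $(1+g-\delta)R+\rho(W-R)$.*

*(c) Under first price, revenue is at most $\big(\frac{1+g}{1+2g}+\delta\big)R$.*

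*In each market, all equilibria without investment have revenue $R$.*

*Sketch.* Agent $k$ has budget $w_k$ and initially buys $w_k$ impressions at price $1$. Lifting agent $k-1$ on those impressions raises their price to $\rho^k$. Since $\rho^kw_k=w_{k-1}$, agent $k-1$ can exactly afford them (Appendix A.3). □

Under second price, an arbitrarily small lift can thus collect the whole bid gap, however large it is. The square-root term, on the other hand, depends on close competition. Call a single-slot auction *close* if $e^*_{(1)}<\rho e^*_{(2)}$, and let $f$ be the share of $W$ that comes from close auctions. Like $R$ and $W$, it can be read from baseline auction logs.

**Theorem 3.4** (Close Auctions). *In a single-slot market, every equilibrium of every rule satisfies*
$$\mathrm{Rev}(C,\lambda)\le\big(\rho+\varepsilon f+\sqrt{\rho\varepsilon f}\big)W.$$
*Conversely, suppose $f=D(\rho^D-1)<1$ for an integer $D\ge1$. Some first-price market with this $f$ admits equilibrium revenue at least $\big(1+(1-f)\sqrt{\varepsilon f}\big)R$.*

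Wang et al. describe enhancement as benefiting both sides of the market. The next result limits how large such a shared benefit can be.

**Proposition 3.5** (Who Pays). *Let $V_i^*$ and $V_i$ be agent $i$'s expected value at the baseline and at an equilibrium $\lambda$ of $C$, including the lift. Then*
$$\mathrm{Rev}(C,\lambda)\le\rho W+\sum_{i:\lambda_i^*>1}\frac{V_i^*-V_i}{\lambda_i^*}.$$

In particular, a first-price investment that harms no advertiser gains at most $\varepsilon R$.

## 4. Online Learning in the Follower's Subgame

We now let agents run the dual-descent algorithm ODDB-R of Wang et al., with the floor at $1$. After paying $p_{i,t}$ in round $t$, agent $i$ sets
$$\lambda_{i,t+1}=\max\Big\{1,\ \lambda_{i,t}+\frac{\eta_i}{\sqrt t}\big(p_{i,t}-b_i-\xi\lambda_{i,t}\big)\Big\}.\tag{1}$$
The constants $\eta_i>0$ and initial multipliers $\lambda_{i,1}\ge1$ are arbitrary. The regularization weight satisfies $0\le\xi\le1/\sqrt T$, the scale used in their regret proof. The iterates stay bounded, so we omit the upper clipping. Ties may be broken in any way.

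A *platform policy* chooses the rule $C_t$ from the history before round $t$. It may know the market and observe all multipliers. It may also change at any speed, so the multipliers need not converge. We replace convergence by a weaker property.

A *test family* $h$ consists of Lipschitz functions $h_i:[1,\infty)\to\mathbb R$ with $h_i(1)\ge0$. Define
$$\Gamma_h(C,\lambda)=\sum_ih_i(\lambda_i)\big(s_i(C,\lambda)-b_i\big).$$
By Definition 2.1, $\Gamma_h\le0$ at every equilibrium. The same is true on average along the dynamics.

**Lemma 4.1** (Budget Balance at Every Bid Level). *For every test family there is a constant $K$ such that every platform policy satisfies $\mathbb E\sum_{t\le T}\Gamma_h(C_t,\lambda_t)\le K\sqrt T$.*

**Theorem 4.2** (Affordable Revenue Is Reached). *In a single-slot first- or second-price auction, suppose the platform always uses a rule $C$ for which $\lambda^\circ$ is affordable. Its expected total revenue is at least $T\cdot\mathrm{Rev}(C,\lambda^\circ)-O(T^{3/4})$.*

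## 5. Online Learning for the Stackelberg Game

### 5.1. The Value of Adaptive Investment

An adaptive platform can try to exploit transients or to sustain cycles in the bids. It still obeys the same law.

**Theorem 5.1** (Return Against Learning Agents). *If agents follow (1), every platform policy has expected total revenue at most*
$$T\big[(1+g)R+\rho(W-R)\big]+O(\sqrt T).$$
*The bounds in Theorem 3.1(b) and, for $f>0$, Theorem 3.4 also hold for average revenue up to $O(1/\sqrt T)$. In the markets of Theorem 3.3(a,b), a fixed rule earns the stated net revenue per round up to $O(T^{-1/4})$.*

The upper bound applies in particular to TTSL-PPO, the two-timescale policy of Wang et al., whether or not its training converges.

### 5.2. Computational Limits

When $W=R$, Theorem 3.1 shows that not investing earns at least $\mathcal J^*/(1+g)$. No efficient algorithm improves the order of this guarantee.

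**Theorem 5.2** (Tight Inapproximability). *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for each fixed rational $\varepsilon\in(0,\varepsilon_0)$. They hold under first or second price, even for finite single-slot markets supplied with a baseline that has $W=R$.*

*(a) It is NP-hard to approximate $\mathcal J^*$ within a factor $1-c\sqrt\varepsilon$.*

*(b) It is NP-hard to approximate $\mathcal J^*-R$ within a factor $c\,\varepsilon^{-1/3}$.*

*(c) Let $\mathrm{OPT}_T$ be the expected total net revenue of the best fixed rule against agents following (1) with $\eta_i=\lambda_{i,1}=1$. Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in time polynomial in $T$ and the market size guarantees expected net revenue $(1-c\sqrt\varepsilon)\mathrm{OPT}_T-\mathrm{poly}(\mathrm{size})\,T^{1-\delta}$.*

*Sketch.* We attach a displacement chain to each vertex of a graph. Using a chain wastes a fixed part of a shared budget, and the displaced money reaches a large submarket only through covered edges. A good investment must therefore find a small vertex cover (Appendix C.2). □

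## 6. Numerical Evaluation

Table 1 evaluates our formulas for first-price markets. The last three rows use the limiting lifts of the three enhancement curves of Wang et al.

*Table 1.* Effect of enhancement on revenue, as a percentage of $R$.

| Lift $\varepsilon$ | Largest gain $g$ | Largest loss $g/(1+2g)$ | Bound on gain if $f=5\%$ |
|---|---|---|---|
| 0.1% | 2.6 | 2.5 | 0.8 |
| 1.2% | 9.5 | 8.0 | 3.7 |
| 2.2% | 13.3 | 10.5 | 5.7 |
| 3.2% | 16.4 | 12.4 | 7.4 |

Amplification does not need a large market. At $\varepsilon=2.2\%$, the chain of Appendix A.3 with ten agents already gains 9.9%.

## 7. Discussion and Conclusion

Creative enhancement can earn revenue by creating clicks, by collecting the bid gap, and by displacing budgets. The last effect can exceed the first by a factor of order $1/\sqrt\varepsilon$, so a revenue gain alone is weak evidence that an LLM has created value. Our upper bounds use only the ranking rule and the cap on payments. They therefore also limit what a platform can gain from any bounded inflation of quality scores.

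Theorem 5.2 shows that making the followers' equilibrium unique does not make the leader's problem tractable. That theorem is a worst-case statement, and it is tight only up to the constant multiplying $\sqrt\varepsilon$. Our model also omits reserve prices and return-on-spend constraints that let agents bid above value. The sharp hardness constant, and the exact law in those settings, remain open.

## A. Omitted Proofs from Section 3

Each inequality that contains $\Gamma_h$ is proved for all $(C,\lambda)$ and all tie-breaking rules. At an equilibrium, that term can be dropped.

### A.1. Proof of Theorem 3.1

**1. Pairing old and new winners.** Put $a_i=\lambda_i^*/\lambda_i$. Fix an impression, its lifts, and the outcomes of both tie-breaking rules. The baseline scores are $e_i^*=v_i/\lambda_i^*$, and the new scores are $e_i=\ell_ia_ie_i^*$.

For each $k$, match the top $k$ baseline agents bijectively to the top $k$ new agents, matching common agents to themselves. Every matched pair $(i,j)$ has $e_j^*\le e_i^*$ and $e_j\ge e_i$. If $e_i^*=0$, then $e_j=0$ and we discard the pair. Otherwise the ratio $r=e_j/e_i^*$ satisfies
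$$a_i\le r\le\rho a_j.\tag{2}$$

Give the pair mass $(\gamma_k-\gamma_{k+1})e_i^*$. Let $\langle\cdot\rangle$ denote the expected mass-weighted sum over all $k$ and all pairs. Let $\theta_i\in[0,1]$ be the fraction of its slot-weighted score that $i$ pays at the baseline. Since $\gamma_m=\sum_{k\ge m}(\gamma_k-\gamma_{k+1})$, any numbers $y_i\ge0$ satisfy
$$\langle1\rangle=W,\qquad\sum_iy_is_i^*=\langle\theta_iy_i\rangle,\qquad\sum_jy_js_j\le\langle ry_j\rangle.\tag{3}$$
Under first price, $\theta_i=1$ and the last relation is an equality.

**2. Weighting the budgets.** Let $u:(0,\infty)\to[0,1]$ be nonincreasing and Lipschitz, with $u=1$ on $(0,1]$. The functions $h_i(x)=1-u(\lambda_i^*/x)$ form a test family. If $\lambda_i^*=1$ then $h_i\equiv0$, and otherwise $b_i=s_i^*$. Therefore
$$\mathrm{Rev}=\sum_iu(a_i)s_i+\sum_i(1-u(a_i))s_i^*+\Gamma_h\le\big\langle r\,u(a_j)+\theta_i(1-u(a_i))\big\rangle+\Gamma_h.\tag{4}$$

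**3. Part (a).** For $x\ge1$, take $u(x)=g\sum_{k\ge1}w_kx^{-k}$. This meets the conditions of Step 2. Since $\rho^kw_k=w_{k-1}$,
$$r\,u(r/\rho)=g+u(r)\qquad\text{for }r\ge\rho.$$
In particular $g+u(\rho)=\rho$. For $r\le\rho$ we have $r\,u(r/\rho)=r\le\rho\le g+u(r)$. Hence, for every $r>0$,
$$r\,u(r/\rho)\le\rho\qquad\text{and}\qquad r\,u(r/\rho)+1-u(r)\le1+g.$$
By (2), $u(a_j)\le u(r/\rho)$ and $u(a_i)\ge u(r)$. Averaging the two inequalities with weights $1-\theta_i$ and $\theta_i$ bounds the integrand in (4) by $\rho(1-\theta_i)+(1+g)\theta_i$. Since $\langle\theta_i\rangle=R$,
$$\mathrm{Rev}\le(1+g)R+\rho(W-R)+\Gamma_h.\tag{5}$$

**4. Part (b).** Let $\kappa=g/(1+2g)$. Define $y(x)=\kappa\sum_{k\ge0}w_{k-1}x^k$ for $x\le1$, and $y(x)=1$ for $x\ge1$. The two definitions agree at $1$ because $w_{-1}=w_0=1$. The function $y$ is nondecreasing and Lipschitz.

For $r\le1$, the series gives $y(r)-r\,y(r/\rho)=\kappa$. For $r\ge1$ the left side is nonincreasing, so it is at most $\kappa$ everywhere. Take the test family $h_i(x)=y(\lambda_i^*/x)-1$, which has $h_i(1)=0$. Using $s_i^*\le b_i$, then (3), then (2),
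$$R-\mathrm{Rev}\le\sum_iy(a_i)(s_i^*-s_i)+\Gamma_h=\langle y(a_i)-r\,y(a_j)\rangle+\Gamma_h\le\kappa R+\Gamma_h.\tag{6}$$
This proves (b), since $1-\kappa=(1+g)/(1+2g)$. □

### A.2. Proof of Lemma 3.2

Here put $a_i=\lambda_i^\circ/\lambda_i$ and $d_i=(1-a_i)^+$. Let $e^\circ$ be the scores under $(C,\lambda^\circ)$. Fix an impression and its lifts, and assume that some score is positive. Let $i$ be the winner in the affordable allocation, and let $j$ be the winner under $\lambda$.

We have $a_je_j^\circ\ge a_ie_i^\circ$ and $e_j^\circ\le e_i^\circ$, so $a_j\ge a_i$. The payment $p$ of agent $j$ therefore satisfies $(d_j/a_j)p\le d_je_j^\circ\le d_ie_i^\circ$. Taking expectations and using affordability gives $\sum_j(d_j/a_j)s_j\le\sum_id_ib_i$.

For the test family $h_i(x)=-(x/\lambda_i^\circ-1)^+$, it follows that
$$\Gamma_h=\sum_i\frac{d_i}{a_i}(b_i-s_i)\ge\sum_i\frac{b_id_i^2}{a_i}\ge\sum_ib_id_i^2.\tag{7}$$
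Every score is at least $1-\max_id_i$ times its counterpart in $e^\circ$. So are the highest and second-highest scores, and hence
$$\mathrm{Rev}(C,\lambda)\ge(1-\max_id_i)\,\mathrm{Rev}(C,\lambda^\circ).\tag{8}$$
At an equilibrium, (7) forces $d=0$. □

First-price equilibria are themselves affordable, so their multipliers are unique.

### A.3. Proof of Theorem 3.3

**Keyword markets.** All our constructions have the following form. Each impression type, or *keyword*, has a weight and a set of interested agents. Its probability is its weight divided by the total weight $Z$. We state budgets and revenues per $Z$ rounds, so a keyword's total cost to its buyers is its weight times its price.

Agent $i$ has one value $v_i$ on all its keywords and zero elsewhere. Its *bid* is $x_i=v_i/\lambda_i\le v_i$. Unspecified lifts equal $1$. Scaling all values and budgets by a large constant makes the inference cost, which is at most $\bar cZ$, an arbitrarily small fraction of $R$. It therefore suffices to bound gross revenue.

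**Part (a).** Take agents $0,\dots,N$, where agent $k$ has budget $w_k$. Agent $0$ has value $1$ and the others have value $\rho^N$. For $1\le k\le N$, keyword $k$ has weight $w_k$ and interests agents $k-1$ and $k$. At the baseline, everyone bids $1$ and agent $k$ wins keyword $k$. Thus $W=R=R_N:=\sum_{k=1}^Nw_k$.

Lift agent $k-1$ by $\rho$ on keyword $k$, and consider the bids $x_k=\rho^k$. Both scores on keyword $k$ equal $\rho^k$. Awarding it to agent $k-1$ costs that agent $\rho^kw_k=w_{k-1}$, so these bids are affordable. By Lemma 3.2, every equilibrium has revenue at least $R_N+1-w_N$. The ratio of this amount to $R_N$ tends to $1+g$.

**Part (b).** Add a keyword of weight $\mu$. It interests agent $N-1$ and a new agent with value $\rho^{N-1}$ and budget $\mu\rho^N$. At the baseline, the new agent bids its value and wins at price $1$. Thus $R=R_N+\mu$ and $W-R=\mu(\rho^{N-1}-1)$. For large $N$, the choice
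$$\mu=\frac{\Delta R_N}{\rho^{N-1}-1-\Delta}$$
gives $W-R=\Delta R$, and $\mu\to0$.

Use the lifts and bids of part (a), and lift both agents by $\rho$ on the new keyword. They tie at $\rho^N$, and the new agent can afford it. Every equilibrium therefore has revenue at least $R_N+1-w_N+\mu\rho^N$. The last term is at least $\rho(W-R)$, and $(R_N+1-w_N)/R\to1+g$.

**Part (c).** Take agents $0,\dots,N+1$ of value $1$, where agent $k$ has budget $w_{k-1}$. For $0\le k\le N$, keyword $k$ has weight $w_{k-1}$ and interests agents $k$ and $k+1$. At the baseline, all bids are $1$ and agent $k$ wins keyword $k$.

Lift agent $k+1$ by $\rho$ on keyword $k$. At the bids $x_k=\rho^{-k}$, that keyword is tied and costs $w_k$, exactly the budget of agent $k+1$. Awarding it to that agent gives an equilibrium, and its multipliers are unique. The revenue ratio is
$$\frac{\sum_{k=0}^Nw_k}{\sum_{k=0}^Nw_{k-1}}\longrightarrow\frac{1+g}{1+2g}.$$

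**Uniqueness of baseline revenue.** Only second price in (a) and (b) needs an argument. Consider any equilibrium without investment. By Lemma 3.2, all bids are at least their baseline levels.

Let $A$ be the set of agents in $\{1,\dots,N\}$ who bid above $1$. Together they win every chain keyword that interests one of them, at a price of at least $1$. The keywords indexed by $A$ already exhaust their total budget. If some $k<N$ lies in $A$, then keyword $k+1$ is either an extra purchase or priced above $1$, so $A$ overspends. Hence $A\subseteq\{N\}$, and every second price equals $1$. □

### A.4. Proof of Theorem 3.4

**Upper bound.** Apply (4) with the function $u$ that falls linearly from $1$ to $0$ on $[1,1+\sigma]$. Since $\theta_i\le1$, the integrand is at most
$$1+(r-1)u(a_j)+\big[u(a_j)-u(a_i)\big].$$
By (2), $r-1\le\varepsilon+\rho(a_j-1)$. Also $(x-1)u(x)\le\sigma/4$ for all $x$. The first two terms therefore sum to at most $\rho+\rho\sigma/4$.

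The bracket vanishes if $i=j$. If $i\ne j$ and the auction is not close, then $a_i\le r\le a_j$, so the bracket is nonpositive. In the remaining case it is at most $u(a_j)-u(\rho a_j)\le\varepsilon(1+\sigma)/\sigma$. Thus
$$\mathrm{Rev}\le\big(\rho+\rho\sigma/4+\varepsilon f(1+1/\sigma)\big)W+\Gamma_h.\tag{9}$$
Choose $\sigma=2\sqrt{\varepsilon f/\rho}$, or let $\sigma\to0$ if $f=0$.

**Ladders.** A *ladder* of depth $D$ and width $S$ has agents $0,\dots,D$ and $D$ keywords of weight $S$, called rungs. Rung $j$ interests agents $j-1$ and $j$. Put $z=\rho^D-1$. To *raise* the ladder, lift agent $j-1$ by $\rho$ on rung $j$ and set $x_j=\rho^j$. Rung $j$ is then tied at $\rho^j$.

Suppose that $X\ge0$ and $X+SDz\le S$. Let $F_j=X+S\sum_{l=j}^D(\rho^l-1)$ for $1\le j\le D+1$. Split rung $j$ so that agent $j-1$ pays $F_j$ and agent $j$ pays the remainder, $S-F_{j+1}\ge0$. The total payments on the rungs are then
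$$\text{at most }X+SDz\text{ for agent }0,\qquad S\text{ for agents }1,\dots,D-1,\qquad S-X\text{ for agent }D.\tag{10}$$

**Lower bound.** Take one ladder of width $1$. Give agent $D$ a private keyword of weight $M=1/z-D>0$ and budget $1+M$. All other budgets are $1$. Agent $0$ has value $1$ and the others have value $\rho^D$. At the baseline, all bids are $1$ and agent $j$ wins rung $j$. Thus $R=1/z$, and the close share is $Dz=f$.

By (10) with $X=Mz$, the raised ladder is affordable. By Lemma 3.2, revenue rises by at least $Mz=(1-f)zR$. Finally $z\ge D\varepsilon$, so $z^2\ge\varepsilon f$. □

### A.5. Proof of Proposition 3.5

The baseline ranking maximizes the slot-weighted sum of baseline scores, so $\sum_iV_i/\lambda_i^*\le\rho W$. If $\lambda_i^*=1$, then $s_i\le V_i=V_i/\lambda_i^*$. Otherwise $s_i\le b_i=s_i^*\le V_i^*/\lambda_i^*$. Summing over agents gives the claim. □

## B. Omitted Proofs from Section 4

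### B.1. Proof of Lemma 4.1

Fix an agent and drop its index. Its payment is at most $\bar p/\lambda_t$, where $\bar p=\gamma_1\rho\bar v$. The multiplier cannot rise once $\lambda_t\ge\bar p/b$, so
$$\lambda_t\le\Lambda:=\max\{\lambda_1,\ \bar p/b+\eta\bar p\}.$$
The drift $m_t=p_t-b-\xi\lambda_t$ satisfies $|m_t|\le A:=\bar p+b+\Lambda$.

Extend $h$ by the constant $h(1)$ to the left of $1$. Let $L$ be its Lipschitz constant, and put $H(x)=\int_1^xh$. Since $h(1)\ge0$, clipping at $1$ cannot decrease $H$. With $\eta_t=\eta/\sqrt t$, we get
$$H(\lambda_{t+1})\ge H(\lambda_t+\eta_tm_t)\ge H(\lambda_t)+\eta_th(\lambda_t)m_t-\tfrac12LA^2\eta_t^2.$$
Let $\bar h=\max_{[1,\Lambda]}|h|$, so that $H$ varies by at most $\Lambda\bar h$ on $[1,\Lambda]$. Divide by $\eta_t$ and sum by parts, using that $1/\eta_t$ increases. Since $\xi T\le\sqrt T$, this gives
$$\sum_{t\le T}h(\lambda_t)(p_t-b)\le\big(\Lambda\bar h/\eta+LA^2\eta+\Lambda\bar h\big)\sqrt T.$$
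Given the history and $C_t$, the expected payment of agent $i$ is $s_i(C_t,\lambda_t)$. Taking expectations and summing over agents proves the lemma. The constant $K$ is polynomial in $n$ and the parameters displayed above. □

### B.2. Proof of Theorem 4.2

By (7) and Lemma 4.1, $\mathbb E\sum_t\sum_ib_id_{i,t}^2\le K\sqrt T$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_t\max_id_{i,t}\le\sqrt{K/\min_ib_i}\;T^{3/4}.$$
Now sum (8) over $t$. □

## C. Omitted Proofs from Section 5

### C.1. Proof of Theorem 5.1

The test families in (5), (6) and (9) do not depend on $(C,\lambda)$. Apply each inequality at $(C_t,\lambda_t)$, sum over $t$, and use Lemma 4.1. For tightness, apply Theorem 4.2 to the affordable bids of Appendix A.3. □

### C.2. Proof of Theorem 5.2

We use the following gap form of the hardness of vertex cover (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). The input is a graph $G$ with $\nu$ vertices, all of degree $1$, $2$ or $3$, and an integer $k\le\nu$. For an absolute constant $\zeta\in(0,1)$, it is NP-hard to distinguish the YES case $\mathrm{vc}(G)\le k$ from the NO case $\mathrm{vc}(G)\ge k+\zeta\nu$. Let $E$ be the edge set and $m=|E|$, so that $\nu/2\le m\le3\nu/2$.

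Choose an integer $D$, and put $z=\rho^D-1$ and $\chi=Dz+1/D$. We require $\chi$ to be below a small absolute constant. Then $D\ge6$ and $D\varepsilon\le z\le2D\varepsilon$. For all small $\varepsilon$, both of the following choices qualify:

- For (a) and (c), $D=\lfloor\beta/\sqrt\varepsilon\rfloor$ with a small absolute constant $\beta$.
- For (b), $D=\lfloor\varepsilon^{-1/3}\rfloor$, which gives $\chi=O(\varepsilon^{1/3})$.

**1. The market.** We build a keyword market with $M=m/z$. The agents are:

| Agent | Value | Budget |
|---|---|---|
| outsider $\mathsf o$ | $1$ | $\nu+m$ |
| source $\mathsf s$ | $1$ | $b_{\mathsf s}=(1+z)(m+k)+5\nu Dz$ |
| $(\mathsf v,j)$ for each vertex $\mathsf v$ and $1\le j\le D$ | $\rho^D$ | $5$ |
| each edge $\mathsf e\in E$ | $\rho^D$ | $1$ |
| sink $\mathsf t$ | $\rho^D$ | $M$ |

Write $(\mathsf v,0)=\mathsf s$, and call $(\mathsf v,D)$ the *top* of $\mathsf v$. The keywords are:

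| Keyword | Weight | Interested agents | Baseline winner |
|---|---|---|---|
| rung $j$ of $\mathsf v$ | $5$ | $(\mathsf v,j-1)$ and $(\mathsf v,j)$ | $(\mathsf v,j)$ |
| toll of $\mathsf v$ | $1$ | $\mathsf o$ and the top of $\mathsf v$ | $\mathsf o$ |
| link of $\mathsf e$ | $1$ | $\mathsf e$ and the tops of its endpoints | $\mathsf e$ |
| pool | $M$ | $\mathsf t$ and all edge agents | $\mathsf t$ |

At the baseline all bids are $1$, and every agent except $\mathsf o$ and $\mathsf s$ spends exactly its budget. This is an equilibrium with $W=R=5\nu D+\nu+m+M$. We scale money as in Appendix A.3, by a factor independent of $G$, so that rules using only the lifts $1$ and $\rho$ cost at most $\zeta\nu/40$ in these units.

**2. The YES case.** Take a cover of size at most $k$, and assign each edge to an endpoint in the cover. Raise the ladders of the cover vertices. Let the sink and all edge agents bid $\rho^D$, and let all remaining agents bid $1$.

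The top of a cover vertex buys its toll and its assigned links, at a cost $X_{\mathsf v}\le4(1+z)$. Since $X_{\mathsf v}+5Dz\le5$, the split (10) applies. Every agent $(\mathsf v,j)$ with $j\ge1$ meets its budget. The source pays at most $\sum_{\mathsf v}(X_{\mathsf v}+5Dz)\le b_{\mathsf s}$, where the sum is over the cover. The other rungs and tolls keep their baseline winners. The pool costs $M+m$, which the sink and the edge agents share.

These bids are affordable. Under either payment rule, every price is at least $1$ and the pool's price is $\rho^D$. By Lemma 3.2, every equilibrium of this rule has
$$\mathrm{Rev}\ge R+Mz=R+m.\tag{11}$$

**3. The NO case.** Fix any rule and any bids, not necessarily in equilibrium. Let $U$ be the set of vertices whose tops bid more than $\rho$, and let $\mathrm{cov}(U)$ count the edges that $U$ covers. Adding one endpoint of each uncovered edge to $U$ gives a cover, so
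$$\mathrm{cov}(U)\le m-\mathrm{vc}(G)+|U|.\tag{12}$$
We bound revenue in two ways.

*First bound.* The outsider's score is at most $\rho$, so it loses the tolls of $U$. Hence $s_{\mathsf o}\le\rho(\nu-|U|)$. The other budgets sum to $R-\nu+b_{\mathsf s}$. Therefore
$$\mathrm{Rev}-R\le m+k-|U|+O(\chi\nu)+\sum_{i\ne\mathsf o}(s_i-b_i).\tag{13}$$

*Second bound.* No price exceeds $P=\rho^{D+1}=1+O(z)$. So rungs and tolls earn at most $O(\chi\nu)$ above their baseline revenue. The change in revenue on the links and the pool equals the tops' payments on links plus $\sum_{i\in E\cup\{\mathsf t\}}(s_i-b_i)$.

Give each $i\in E\cup\{\mathsf t\}$ a weight $u_i\in[0,1]$ that depends on its bid. For an edge agent, $u_i$ falls linearly from $1$ to $0$ on $[\rho^2,\rho^3]$. For the sink, it does so on $[\rho^4,\rho^5]$. The change on the links and the pool is then
$$\sum_{\mathsf e}Y_{\mathsf e}+Y+\sum_{i\in E\cup\{\mathsf t\}}(1-u_i)(s_i-b_i),$$
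where
$$Y_{\mathsf e}=(\text{tops' payments on link }\mathsf e)+u_{\mathsf e}\cdot(\text{payment of }\mathsf e\text{ on its link}-1),$$
$$Y=\sum_{i\in E\cup\{\mathsf t\}}u_i\cdot(\text{payment of }i\text{ on the pool})-u_{\mathsf t}M.$$

We always have $Y_{\mathsf e}\le P$. Suppose that $U$ does not cover $\mathsf e$. Then either $x_{\mathsf e}\le\rho^2$ and $u_{\mathsf e}=1$, or $x_{\mathsf e}>\rho^2$ and the tops never win the link. In both cases $Y_{\mathsf e}\le P-1$.

Next consider a winner of the pool with positive weight. If it is the sink, the price is at most $\rho^6$. If it is an edge agent, its score is at most $\rho^4$, so $x_{\mathsf t}\le\rho^4$ and $u_{\mathsf t}=1$. In both cases the weighted price is at most $u_{\mathsf t}\rho^6$. Thus $Y\le M(\rho^6-1)=O(\nu/D)$, and
$$\mathrm{Rev}-R\le\mathrm{cov}(U)+O(\chi\nu)+\sum_{i\in E\cup\{\mathsf t\}}(1-u_i)(s_i-b_i).\tag{14}$$

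Average (13) and (14), and apply (12). The coefficient of each $s_i-b_i$ is a fixed nonnegative Lipschitz function of $\lambda_i$, so these coefficients form a test family $h$. Since $\mathrm{vc}(G)\ge k+\zeta\nu$ and $\chi$ is small,
$$\mathrm{Rev}\le R+m-\zeta\nu/4+\Gamma_h.\tag{15}$$

**4. Part (a).** By (11) and the existence of equilibria, $\mathcal J^*\ge R+m-\zeta\nu/40$ in the YES case. By (15), $\mathcal J^*\le R+m-\zeta\nu/4$ in the NO case. Since $R+m=O(\nu D+\nu/z)=O(\nu/\sqrt\varepsilon)$, the relative gap is $\Omega(\sqrt\varepsilon)$.

**5. Part (c).** The constants in Lemma 4.1 and Theorem 4.2 are polynomial in $\nu$ for this market. Take $T$ to be a sufficiently large polynomial in $\nu$, and take $c$ small.

In the YES case, Theorem 4.2 applies to the rule of Step 2. The assumed guarantee then gives the policy expected average revenue at least $R+m-\zeta\nu/8$. In the NO case, (15) and Lemma 4.1 bound the expected average revenue of every policy by $R+m-\zeta\nu/5$.

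Revenue per round is bounded, so polynomially many independent simulations distinguish the two cases with high probability. Rounding the updates (1) to polynomially many bits changes the sum in Lemma 4.1 negligibly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

**6. Part (b).** Add a *gate* keyword of weight $L=m-\zeta\nu/4$. It interests the sink and the outsider, and the outsider wins it at the baseline. Reset the pool's weight and the sink's budget to
$$M=\frac{m-(1+z)L}{z},$$
and let $R$ be the new total weight. For small $\varepsilon$ we have $Mz\ge\zeta\nu/5$ and $\rho^6L<M\le m/z$.

In the YES case, use the bids of Step 2 and let the sink also buy the gate. The pool and the gate together cost $M+m$, so the bids remain affordable. Thus $\mathcal J^*-R\ge Mz-\zeta\nu/40=\Omega(\nu)$.

In the NO case, consider any equilibrium of any rule.

- Suppose $x_{\mathsf t}\ge\rho^5$. The outsider loses the gate, and the sink's payment for it has weight $u_{\mathsf t}=0$. The derivations of (13) and (14) go through with an extra term $-L$ on each right side. Hence $\mathrm{Rev}-R\le m-\zeta\nu/4-L=0$.
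- Suppose $x_{\mathsf t}<\rho^5$. The sink bids below its value, so it spends $M>\rho^6L$ and must win part of the pool. All edge bids are therefore at most $\rho^6$, and the pool's price is at most $\rho^7$. The other keywords have total weight $O(\nu D)$ and prices at most $P$. Hence $\mathrm{Rev}-R\le O(\chi\nu)$.

So $\mathcal J^*-R=O(\varepsilon^{1/3}\nu)$ in the NO case, and the gap between the cases is a factor $\Omega(\varepsilon^{-1/3})$. □
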